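# Learning Commutative Regular Languages in Time $n^{O(k/\log k)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of inferring a commutative regular language from positive and negative examples depends on the alphabet. For a target with $n$ states over $k\le n$ letters, the known bounds are of the form $n^{O(k)}$. We give an algorithm that PAC learns every such language, under any distribution, in time $n^{O(k/\log k)}$, up to polynomial factors in the word length and the accuracy parameters. Its hypotheses are majority votes of tables. Assuming that learning with errors requires exponential time, we show that this exponent is optimal up to a constant factor, for any form of hypothesis, when $k$ is a regularly growing function of $n$ between a positive power of $\log n$ and $\sqrt n$.

## 1 Introduction

Kearns and Valiant [13] showed that, under cryptographic assumptions, regular languages cannot be learned from random examples in polynomial time. One is therefore led to subclasses. Cano Gómez and Álvarez [5] considered commutative languages and proposed to infer their *minimal commutative automaton*, a product of one unary automaton per letter. Their experiments on two and three letters suggested that the method might do even better on large alphabets. They also warned that the product could become much larger than the minimal automaton.

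It does. The words over $k$ letters whose length is divisible by $n$ need $n$ states, while their minimal commutative automaton has $n^k$. The same quantity occurs in the earlier algorithm of Abe [1], which predicts in time $O(n^k)$ with $O(n^k k\log n)$ mistakes. Helmbold, Sloan and Warmuth [10] learn cosets of integer lattices efficiently, but these give only a subclass. For the whole class we know of no previous bound with exponent $o(k)$.

We obtain such a bound, and prove that it is conditionally optimal over a wide range of alphabets. Let $\mathrm{Com}(n,k)$ be the class of commutative languages over $k$ letters accepted by a complete deterministic automaton with at most $n$ states.

**Theorem 1.** *For $2\le k\le n$, the class $\mathrm{Com}(n,k)$ is PAC learnable, under any distribution on words of length at most $\ell$, in time*
$$n^{O(k/\log k)}\cdot \mathrm{poly}(\ell,1/\varepsilon,\log(1/\delta)).$$
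*The implied constants are absolute.*

Call a function $k(n)$ *regular* if it is computable in time $\mathrm{poly}(n)$ and $k(n)\le k(n+1)\le 2k(n)$.

**Theorem 2.** *Assume that learning with errors in dimension $d$ cannot be solved in time $2^{o(d)}$ (Assumption 1 below). Let $k=k(n)\le\sqrt n$ be regular, with $k/\log\log n\to\infty$. Then $\mathrm{Com}(n,k)$ is not PAC learnable in time*
$$n^{o(k/\log(k\log n))},$$
*even for $\varepsilon=\delta=1/10$, words of length at most $kn$, and targets that are cyclic counters.*

If moreover $k\ge(\log n)^c$ for some $c>0$, then $\log(k\log n)=O(\log k)$. Under the assumption, the optimal exponent is then $\Theta(k/\log k)$.

The main step of Theorem 1 is structural. After long runs of a letter have been shortened, any weighted sample of a language in $\mathrm{Com}(n,k)$ correlates with a character of $\mathbb Z^k$. This holds even if the automaton contains no nontrivial group. We exploit the correlation through the elimination method of Blum, Kalai and Wasserman [2], followed by boosting. Kalai, Mansour and Verbin [12] used this combination for parities under arbitrary distributions, and boosting from correlated characters goes back to Jackson [11].

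For Theorem 2 we make an automaton decrypt Regev's cryptosystem [15]. Klivans and Sherstov [14] followed this route for intersections of halfspaces, and Vardi [16] for juntas.

Section 2 fixes the notation and proves the structural results. Section 3 proves Theorem 2, then describes the algorithm and shows its convergence. Section 4 derives Theorem 1 and two variants, for fixed alphabets and for nondeterministic targets.

## 2 Preliminaries

### 2.1 Languages, Learning and Characters

Logarithms are in base two, and $2\le k\le n$. A language is *commutative* if it is closed under permuting the letters of a word. We identify a word with its vector of letter counts $x\in\mathbb N^k$, and a letter $a$ with its unit vector. Vectors are compared coordinatewise, and $|x|$ is the sum of the coordinates.

A *PAC learner* receives $n,k,\varepsilon,\delta$ and independent words from an unknown distribution, labelled $+1$ if they belong to the target and $-1$ otherwise. With probability at least $1-\delta$ it must return a hypothesis of error at most $\varepsilon$. Any representation is allowed. A time bound applies both to producing the hypothesis and to evaluating it, and must hold whether or not the input is correctly labelled.

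A *character* of $\mathbb Z^k$ is a function $\chi_\theta(x)=\exp(2\pi i\langle\theta,x\rangle)$ with $\theta\in(\mathbb R/\mathbb Z)^k$. A function $F$ on $\mathbb Z^k$ has *mass* at most $K$ if $F(x)=\int\chi_\theta(x)\,d\mu(\theta)$ for a complex measure $\mu$ of total variation at most $K$. Mass is subadditive. We use two standard facts.

- **(F1)** The indicator of a coset of a subgroup of $\mathbb Z^k$ has mass at most 1. For the subgroup, take the Haar measure on its annihilator. Translation preserves mass.
- **(F2)** If $g,g'$ have finite support, their convolution $g*g'$ has mass at most $\|g\|_2\|g'\|_2$. This follows from Cauchy–Schwarz and Parseval.

We also need the Steinitz lemma.

**Proposition 1 (Grinberg and Sevast'yanov [8]).** *In a normed space of dimension $b$, any finite sequence of vectors of norm at most 1 with sum zero can be ordered so that every partial sum has norm at most $b$.*

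### 2.2 Commutative Languages

Fix $L\in\mathrm{Com}(n,k)$ and its minimal automaton. The letters commute on its states. Write $[x]$ for the state reached by $x$, and $x\sim y$ if $[x]=[y]$. This equivalence has at most $n$ classes, and $x\sim y$ implies $x+z\sim y+z$ for $z\in\mathbb N^k$.

Let $X=\{0,\dots,2n-1\}^k$. For $1\le c\le n$, define $\rho_c:\mathbb N^k\to X$ by
$$\rho_c(x)_a=\begin{cases}x_a&\text{if }x_a<n,\\ n+((x_a-n)\bmod c)&\text{otherwise.}\end{cases}$$
Guessing a separate period for every letter would already cost $n^k$. To recognise a single state, one period is enough.

**Proposition 2.** *Let $c$ be the size of the strongly connected component $C$ of a state $q$. For every $x$, we have $[x]=q$ if and only if $[\rho_c(x)]=q$.*

*Proof.* Call a letter $a$ *internal* if $q\cdot a\in C$. In that case $q\cdot aw=q$ for some word $w$. By commutativity, $aw$ fixes every state of $C$, so $a$ permutes $C$.

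Every letter of a word leading from $q$ into $C$ is internal, since it can be moved to the front. Hence the internal letters generate a transitive abelian permutation group on $C$. Such a group has order $c$, so $a^c$ fixes $C$ pointwise for every internal $a$.

Suppose $[x]=q$ and $x_a\ge n$. Then $q$ lies on a cycle of $a$-transitions. Thus $a$ is internal and $[x+ca]=q$. If $x_a\ge n+c$, the state $q'=[x-ca]$ also lies on an $a$-cycle. That cycle contains $q'\cdot a^c=q$, so $q'\in C$ and $q'=q$. These two kinds of step lead from $x$ to $\rho_c(x)$ and back. ∎

A *detector* for $q$ is a real function $F$ on $\mathbb Z^k$ such that, for $x\in X$,
$$F(x)\ge1\ \text{ if }[x]=q,\qquad F(x)=0\ \text{ otherwise.}$$
We give two constructions of detectors with small mass. The first is good for small alphabets. It uses a factorisation familiar from work on von Neumann's inequality for commuting operators; see Hartz [9] and the results of Daher and Pisier discussed there.

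**Proposition 3.** *Every state has a detector of mass at most $n(1+\ln 2n)^k$.*

*Proof.* Put $\alpha(v)=\prod_a(v_a+1)^{-1/2}$ for $v\in X$, and $\alpha(v)=0$ elsewhere. Then $\|\alpha\|_2^2\le(1+\ln 2n)^k$. For $x\in X$, the inequality of arithmetic and geometric means gives
$$(\alpha*\alpha)(x)=\prod_a\sum_{j=0}^{x_a}\frac1{\sqrt{(j+1)(x_a-j+1)}}\ \ge\ \prod_a\frac{2(x_a+1)}{x_a+2}\ \ge\ 1. \tag{1}$$
Fix $q$. For each state $p$, let $A_p$ be the set of vectors leading from the initial state to $p$, and $B_p$ the set of vectors leading from $p$ to $q$. Define
$$F=\sum_p(\alpha 1_{A_p})*(\alpha 1_{B_p}). \tag{2}$$
A decomposition $x=v+w$ contributes to exactly one term if $[x]=q$, and to none otherwise. So $F$ is a detector by (1), and (F2) bounds its mass. ∎

For large alphabets we cover the classes by cosets. The difficulty is that $\sim$ need not be cancellative: a relation can be applied only to a word that contains one of its sides. We will find, inside any word, a short subword that keeps all the necessary relations applicable.

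Say that $w\in\mathbb N^k$ *spans* the letter $a$ if
$$v+a\sim v'\qquad\text{for some }0\le v,v'\le w.$$
A vector spans its own letters, and enlarging it preserves what it spans. Put $b=\lceil8\log^2n\rceil$. The next proof is a sampling argument in the manner of Clarkson [6].

**Proposition 4.** *For every $x\in X$ there is $w\le x$ with $|w|\le b$ that spans every letter occurring in $x$.*

*Proof.* Regard the occurrences of letters in $x$ as distinct items, and put $s=\lfloor\log n\rfloor$.

In any set $Z$ of items, at most $s$ items $a$ fail to be spanned by $Z\setminus\{a\}$. Otherwise, take $s+1$ such items. They have more than $n$ subsets, so two distinct subsets $V,V'$ are equivalent. We may assume that some item $a$ lies in $V\setminus V'$. Then $(V\setminus\{a\})+a\sim V'$, a contradiction.

Let $U$ be a set of more than $2s$ items. Choose uniformly a subset $Z$ of size $2s+1$ and an item $a\in Z$. The set $Z\setminus\{a\}$ fails to span $a$ with probability less than $1/2$. By averaging, some $2s$ items of $U$ leave fewer than $|U|/2$ items of $U$ unspanned.

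Start with all the items, select such a subset, and repeat on the unspanned items. When at most $2s$ remain, select them all. Since $|x|\le2n^2$, at most $2s(\log(2n^2)+1)\le b$ items are selected. ∎

For $w$ with $|w|\le b$, let $S_w$ be the set of letters that $w$ spans. For each pair $(w,a)$ with $a\in S_w$, fix once and for all $v_a,v'_a\le w$ with $v_a+a\sim v'_a$. Define the linear map
$$\varphi_w:\mathbb Z^{S_w}\to\mathbb Z^{\operatorname{supp}w},\qquad \varphi_w(a)=v'_a-v_a.$$

**Proposition 5.** *If $y,y'\in\mathbb N^k$ are supported on $S_w$ and $\varphi_w(y)=\varphi_w(y')$, then $(b+1)w+y\sim(b+1)w+y'$.*

*Proof.* If $w=0$, every letter of $S_w$ is equivalent to $0$ and the claim is clear. Otherwise give $\mathbb R^{\operatorname{supp}w}$ the norm $\max_a|z_a|/w_a$. Its dimension is at most $b$.

List $\varphi_w(a)$ for every occurrence of a letter $a$ in $y$, and $-\varphi_w(a)$ for every occurrence in $y'$. These vectors have norm at most 1 and sum zero. Order them by Proposition 1. For every partial sum $p$, the vector $z=(b+1)w+p$ satisfies $z\ge w$. It therefore contains every $v_a$ and $v'_a$, and
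$$z+a\sim z+\varphi_w(a),\qquad z\sim(z-\varphi_w(a))+a.$$
Start from $(b+1)w+y$ and follow the list. Use the first relation to absorb each letter of $y$ into $z$, and the second to release each letter of $y'$. At the end $p=0$, and we have reached $(b+1)w+y'$. ∎

**Proposition 6.** *The set $X$ is covered by $2^{O(\log^7n)}$ cosets of subgroups of $\mathbb Z^k$, each of which meets $\mathbb N^k$ within a single class of $\sim$. Hence every state has a detector of mass $2^{O(\log^7n)}$.*

*Proof.* Let $x\in X$ and $J=b(b+1)$. Apply Proposition 4 to $x$ and remove the resulting vector $w_1$. Apply it to the remainder and remove $w_2$, and continue up to $w_J$. Put $u=w_1+\dots+w_J$ and $y=x-u$. Finally choose $w\le y$, with $|w|\le b$, spanning the letters of $y$.

Every $w_j$ spans every letter $a$ of $w$. If $v+a\sim v'$ with $v,v'\le w_j$, then
$$w_j\sim(w_j-v'+v)+a.$$
The vector $(b+1)w$ has at most $J$ occurrences of letters. Using a different $w_j$ to produce each of them, we obtain
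$$u\sim(b+1)w+u'\qquad\text{for some }u'\in\mathbb N^k. \tag{3}$$

Let $\Lambda$ be the group of integer vectors $\lambda$ supported on $S_w\setminus\operatorname{supp}u$ with $\varphi_w(\lambda)=0$. Suppose $\lambda\in\Lambda$ and $x+\lambda\ge0$. Then $y+\lambda\ge0$, since it agrees with $y$ on $\operatorname{supp}u$ and with $x+\lambda$ elsewhere. Both $y$ and $y+\lambda$ are supported on $S_w$, and they have the same image under $\varphi_w$. By (3) and Proposition 5, $x+\lambda\sim x$.

The coset $x+\Lambda$ is determined by the following data.

| Datum | Number of possibilities |
|---|---|
| $u$ | at most $(k+1)^{bJ}$ |
| $w$ | at most $(k+1)^b$ |
| the coordinates of $x$ on $\operatorname{supp}u$ | at most $(2n)^{bJ}$ |
| $\varphi_w(x-u)$ | at most $(4n^2b+1)^b$ |

Indeed, $u$ and $w$ determine $\Lambda$, and two points with the same data differ by an element of $\Lambda$. There are thus $n^{O(b^3)}=2^{O(\log^7n)}$ cosets.

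The sum of the indicators of the cosets belonging to a state is a detector for it, and (F1) bounds its mass. ∎

Let $K$ be the smaller of the two mass bounds, rounded up, and put $\gamma=1/(nK)$. Then
$$2/\gamma\le n^{O(k^{23/24})}. \tag{4}$$
If $k>\log^{12}n$, this follows from Proposition 6, since $\log^7n\le\sqrt k\log n$. If $k\le\log^{12}n$, it follows from Proposition 3, since
$$k\log(1+\ln2n)=O(k\sqrt{\log n})=O(k^{23/24}\log n).$$

**Proposition 7.** *Let $(x_i,y_i)_{i\le m}$ be a sample labelled by $L$, with positive weights $\omega_i$ of sum 1. There are $c\le n$ and a character $\chi$ such that*
$$\Big|\sum_i\omega_i\,y_i\,\chi(\rho_c(x_i))\Big|\ge\gamma.$$

*Proof.* Some state $q$ is reached by examples of total weight at least $1/n$, and these all have the same label. Take $c$ from Proposition 2 and a detector $F$ for $q$ of mass at most $K$. Then $F(\rho_c(x_i))$ is at least 1 on these examples and zero on the others. Hence $|\sum_i\omega_iy_iF(\rho_c(x_i))|\ge1/n$. Writing $F$ as an integral of characters gives the claim. ∎

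## 3 Inference of Commutative Regular Languages

We begin with the negative result. For a dimension $d$, put $Q=d^2$ and $M=(d+1)\lceil\log Q\rceil+2d$. An *LWE instance* is a pair $(A,As+\xi\bmod Q)$. Here $A\in\mathbb Z_Q^{M\times d}$ and $s\in\mathbb Z_Q^d$ are uniform, and $\xi$ has independent discrete Gaussian coordinates of width $C\sqrt d$, for a sufficiently large constant $C$.

**Assumption 1.** *No randomised algorithm running in time $2^{o(d)}$ distinguishes an LWE instance from a uniform pair with advantage greater than $1/10$ for all sufficiently large $d$.*

This is the formulation in [16]. By the worst-case reduction for LWE, it holds unless the lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum time $2^{o(d)}$; see [15] and [16, Section 2.1].

The reduction packs many coordinates of a ciphertext into the number of occurrences of one letter. This is Kronecker substitution; a related exchange of dimension for modulus appears in [4].

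*Proof of Theorem 2.* Suppose that a learner runs in time $T(n)=n^{o(k/\log(k\log n))}$. Put
$$g(n)=\frac{k\log n}{\log(k\log n)},\qquad t(n)=\max\left\{1,\left\lfloor\frac{\log n}{6\log(k\log n)}\right\rfloor\right\}.$$
Then $kt\ge g/12$. Given a large $d$, choose the least $n$ with $k(n)t(n)>d$. By minimality and regularity, $g(n)\le4g(n-1)\le48d$. Since $k/\log(k\log n)\to\infty$, both $n$ and $T(n)$ are $2^{o(g(n))}$, and hence $2^{o(d)}$.

*The examples.* Let $(A,f)$ be the pair to be tested. Choose a uniform bit $\mu$ and a uniform $\zeta\in\{0,1\}^M$, and form the Regev ciphertext
$$z=\big(A^{\mathsf T}\zeta,\ \langle f,\zeta\rangle+\mu\lfloor Q/2\rfloor\big)\bmod Q.$$
Pad its $d+1$ coordinates with zeros to obtain an array $z_{a,j}\in[0,Q)$, indexed by the $k$ letters and by $0\le j<t$. With $B=d^6$, let
$$x_a=\sum_jz_{a,j}B^{t-1-j}.$$
The example is a word with these letter counts, labelled positive if $\mu=1$.

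Put $n_0=QB^{t-1}$. If $t=1$, then $n_0=d^2<k^2\le n$. If $t>1$, then $d<k\log n$ and $n_0\le d^{6t}\le n$. Also $x_a<n_0$, so the word has length at most $kn$.

*The target.* Suppose $f=As+\xi$. Arrange $\sigma=(-s,1)\bmod Q$ in an array in the same way, and give the letter $a$ the weight $\kappa_a=\sum_j\sigma_{a,j}B^j$. Multiplying out gives
$$\sum_a\kappa_ax_a=\sum_lP_lB^l,\qquad P_{t-1}=\langle\sigma,z\rangle.$$
Each nonzero entry of $\sigma$ contributes at most one product to each $P_l$. Hence $0\le P_l<(d+1)Q^2\le B$, and there are no carries. The residue of $\sum_a\kappa_ax_a$ modulo $n_0$ therefore determines
$$P_{t-1}\equiv\langle\xi,\zeta\rangle+\mu\lfloor Q/2\rfloor\pmod Q.$$
Consider the counter modulo $n_0$ in which $a$ adds $\kappa_a$. Let it accept a residue $v\in[0,n_0)$ if $\lfloor v/B^{t-1}\rfloor\in[Q/4,3Q/4)$. Its language belongs to $\mathrm{Com}(n,k)$.

The expectation of $\|\xi\|_1$ is $O(d^{3/2}\log d)$, so $\|\xi\|_1<Q/8$ with probability $1-o(1)$. In that event the counter agrees with the label of every example that we can generate.

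*The test.* Run the learner on independent examples. Accept if its hypothesis correctly predicts the label of one further example. On an LWE instance, this happens with probability at least $0.81-o(1)$.

Now let $(A,f)$ be uniform. For $M$ uniform elements of a finite abelian group $G$, a random subset sum has expected statistical distance at most $\sqrt{|G|/2^M}$ from uniform [15, Claim 5.3]. With $G=\mathbb Z_Q^{d+1}$, this is at most $2^{-d}$. Up to that error, the last ciphertext is independent of its label, of $(A,f)$ and of the hypothesis. The test thus accepts with probability at most $1/2+2^{-d}$.

The test takes time $\mathrm{poly}(n,T(n))=2^{o(d)}$, contrary to Assumption 1. ∎

### 3.1 Description of the Algorithm

The algorithm, which we call *commutative elimination and voting* (CEV), has an integer parameter $1\le r\le k$. Divide the alphabet into blocks $I_1,\dots,I_r$ of at most $\lceil k/r\rceil$ letters each. Put
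$$\eta=(\gamma/2)^{2^r},\qquad W=(2^rn)^{\lceil k/r\rceil}.$$

An *eliminator* consists of a period $c$, a sign, and tables $\tau_1,\dots,\tau_r$. The table $\tau_j$ maps some keys in $\mathbb Z^{I_j}$ to pairs in $\mathbb Z^k\times\{\pm1\}$.

To evaluate an eliminator on $x$, start with $z=\rho_c(x)$ and the stored sign. For $j=1,\dots,r$, look up $(z',y')=\tau_j(z|_{I_j})$, subtract $z'$ from $z$, and multiply the sign by $y'$. Return the final sign, or $+1$ if a key is missing.

The *edge* of an eliminator $h$ on a weighted sample is $\sum_i\omega_iy_ih(x_i)$.

**Algorithm 1.** $\mathrm{CEV}((x_i,y_i)_{i\le m})$

1. Set $w_i=1$ for all $i$, and $R=\lfloor4\eta^{-2}\ln m\rfloor+1$.
2. For $l=1,\dots,R$:
   - set $\omega_i=w_i/\sum_{i'}w_{i'}$;
   - call $\mathrm{Eliminate}(\omega)$ until it returns an eliminator $h_l$ of edge at least $\eta$;
   - multiply each $w_i$ by $1-\frac\eta2y_ih_l(x_i)$.
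3. Return the majority vote of $h_1,\dots,h_R$.

**Subroutine** $\mathrm{Eliminate}(\omega)$

1. Choose $c\in\{1,\dots,n\}$ uniformly. Set $z_i^0=\rho_c(x_i)$ and $y_i^0=y_i$.
2. For $j=1,\dots,r$, group the indices $i$ by the key $z_i^{j-1}|_{I_j}$. In each group:
   - choose a pivot $p$ with probability proportional to $\omega_p$;
   - store $(z_p^{j-1},y_p^{j-1})$ in $\tau_j$ under the key;
   - set $z_i^j=z_i^{j-1}-z_p^{j-1}$ and $y_i^j=y_i^{j-1}y_p^{j-1}$ for all $i$ in the group.
3. Return $c$, the tables, and the sign of $\sum_i\omega_iy_i^r$.

Ties are broken in favour of $+1$. The hypothesis depends only on $\rho_1(x),\dots,\rho_n(x)$, so it describes a commutative regular language.

*Example.* Take the words of even length over $\{a,b\}$, with $c=2$, blocks $\{a\},\{b\}$, and the sample $(a,-1)$, $(ab,+1)$, $(b,-1)$. Suppose the first pivots are $a$ and $b$. Then $ab$ reduces to $(0,1)$ with sign $-1$, and this pair enters $\tau_2$. The unseen word $bb$ is reduced first by $b$ and then by this entry. It receives the correct label $(-1)(-1)=+1$.

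### 3.2 Convergence of CEV

The algorithm never looks for the character of Proposition 7. Its existence is enough.

**Proposition 8.** *On any weighted sample of a language in $\mathrm{Com}(n,k)$, Eliminate returns an eliminator of edge at least $\eta$ with probability at least $\eta^2/n$. Its tables always have at most $W$ entries each.*

*Proof.* By induction, for $j\ge1$ the vector $z_i^j$ vanishes on $I_1\cup\dots\cup I_j$, and its coordinates have absolute value less than $2^jn$. Each coordinate of a key of $\tau_j$ thus takes at most $2^jn$ values. This gives the size bound.

With probability at least $1/n$, the chosen $c$ is one supplied by Proposition 7. Fix it, with the corresponding $\chi$, and put
$$\Gamma_j=\sum_i\omega_i\,y_i^j\,\chi(z_i^j).$$
Then $|\Gamma_0|\ge\gamma$, and $|\Gamma_j|\le1$ for all $j$.

Condition on the first $j-1$ stages. For a group $G$ of stage $j$, let $\omega(G)$ be its weight and $\Gamma_G$ its contribution to $\Gamma_{j-1}$. If $p$ is its pivot, it contributes $\Gamma_G\,y_p^{j-1}\overline{\chi(z_p^{j-1})}$ to $\Gamma_j$. Averaging over the pivots and applying Cauchy–Schwarz,
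$$\mathbb E\,\Gamma_j=\sum_G\frac{|\Gamma_G|^2}{\omega(G)}\ge|\Gamma_{j-1}|^2.$$
Consequently, if $|\Gamma_{j-1}|\ge\beta$, then $|\Gamma_j|\ge\beta^2/2$ with probability at least $\beta^2/2$.

Let $\beta_j=2(\gamma/2)^{2^j}$, so that $\beta_0=\gamma$ and $\beta_j=\beta_{j-1}^2/2$. We obtain $|\Gamma_r|\ge\beta_r\ge\eta$ with probability at least $\beta_1\cdots\beta_r\ge\eta^2$.

Every $z_i^r$ is zero, so $\Gamma_r=\sum_i\omega_iy_i^r$. Moreover, $y_i^r$ is $y_i$ times the product of the table signs met when evaluating $x_i$. The returned eliminator therefore has edge $|\Gamma_r|$. ∎

**Proposition 9.** *For every $1\le r\le k$, CEV PAC learns $\mathrm{Com}(n,k)$ in time*
$$(2^rn)^{\lceil k/r\rceil}\,(2/\gamma)^{O(2^r)}\,\mathrm{poly}(\ell,1/\varepsilon,\log(1/\delta)). \tag{5}$$

*Proof.* We first show that the vote is consistent with the sample, by the usual boosting argument [7]. Each round multiplies the total weight by at most $1-\eta^2/2$. The final total is thus at most $m\exp(-\eta^2R/2)$. If at least half of the eliminators err on $x_i$, its final weight is at least
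$$(1-\eta^2/4)^{R/2}\ge\exp(-\eta^2R/4).$$
This is impossible, since $R>4\eta^{-2}\ln m$.

A table entry takes $O(k(r+\log n))$ bits. For given $m$, the output therefore lies in a fixed class $\mathcal H$ with
$$\log|\mathcal H|\le W\,\mathrm{poly}(n,1/\eta)\log m.$$
The probability that some member of $\mathcal H$ with error above $\varepsilon$ is consistent with the sample is at most $|\mathcal H|(1-\varepsilon)^m$ [3]. This is at most $\delta/2$ for a suitable
$$m=W\,\mathrm{poly}(n,1/\eta,1/\varepsilon,\log(1/\delta)).$$

Abort if a round needs more than $\lceil n\eta^{-2}\ln(2R/\delta)\rceil$ calls. By Proposition 8, this has probability at most $\delta/2$.

The weights are rational numbers with $O(R\log(1/\eta))$ bits, and the groups are found by sorting. Each call thus takes time $m\,\mathrm{poly}(n,1/\eta,\log m)$. Counting the letters of the sample takes $m\,\mathrm{poly}(n,\ell)$. Since $n\le1/\eta=(2/\gamma)^{2^r}$, the total is bounded by (5). ∎

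## 4 Running Time Results

We now choose $r$ in (5).

*Proof of Theorem 1.* Take $r=\lceil(\log k)/48\rceil$. Then $2^r\le2k^{1/48}\le2n$, so the first factor of (5) is $n^{O(k/\log k)}$. By (4), the second is $n^{O(k^{47/48})}$, which is also $n^{O(k/\log k)}$. ∎

For a fixed alphabet, the constant in the exponent can be brought close to 1.

**Proposition 10.** *There is a function $\nu(k)=(1+o(1))\,k/\log k$ such that, for each fixed $k$, the class $\mathrm{Com}(n,k)$ is PAC learnable in time $O_k(n^{\nu(k)})\,\mathrm{poly}(\ell,1/\varepsilon,\log(1/\delta))$.*

*Proof.* Proposition 3 gives $2/\gamma=O_k(n^3)$. The exponent of $n$ in (5) is thus $\lceil k/r\rceil+O(2^r)$. Take $r=\max\{1,\lfloor\log k-2\log\log k\rfloor\}$. ∎

The construction for small alphabets does not need determinism.

**Proposition 11.** *Let $n\ge3$ and $2\le k\le\min(n,\log^{12}n)$. The bound of Theorem 1 also holds for commutative languages accepted by nondeterministic automata with $n$ states, provided that each example has fewer than $n$ occurrences of each letter.*

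*Proof.* In (2), let $A_p$ consist of the count vectors of words leading from an initial state to $p$. Let $B_p$ consist of those leading from $p$ to a final state. Then $F$ vanishes on rejected vectors. If $x\in X$ is accepted, every decomposition $x=v+w$ gives an accepted word by commutativity, and contributes to at least one term. So $F(x)\ge1$ by (1). The mass of $F$ is at most $K=\lceil n(1+\ln2n)^k\rceil$, and (4) holds for this $K$.

Every $\rho_c$ fixes the examples. If the positive examples have weight at least $1/3$, then $F$ gives the conclusion of Proposition 7. Otherwise the constant character gives it. Propositions 8 and 9 use no other property of the target. ∎

## 5 Conclusions

For $k\le n$, commutative regular languages can be learned in time $n^{O(k/\log k)}$. For large $k$, this is far less than the worst-case size of their minimal commutative automaton. Under exponential hardness of LWE, the exponent is optimal up to a constant factor for regular alphabet sizes between $(\log n)^c$ and $\sqrt n$.

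The gain is asymptotic: we claim no improvement for two or three letters, and CEV uses many examples and does not return a small automaton. The lower bound says nothing about constant $k$. Whether the exponent $k/\log k$ is necessary there remains open.
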